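\documentclass[leqno,10pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\def\R{\mathbb R}\def\oR{\overline{\mathbb R}}\def\B{\mathbb B}
\def\ph{\varphi}\def\lm{\lambda}\def\ve{\varepsilon}
\def\ox{\bar x}\def\ov{\bar v}\def\ow{\bar w}
\def\la{\langle}\def\ra{\rangle}
\def\dom{\operatorname{dom}}\def\gph{\operatorname{gph}}\def\inte{\operatorname{int}}

\begin{document}
\begin{center}
{\bf\Large Variational Convexity via Moreau Envelopes:\\[0.5ex]
The Exact Class of Kernels and Banach Spaces}
\end{center}
\begin{center}
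Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent
{\bf Abstract}. Khanh, Mordukhovich and Phat proved that a prox-bounded lower semicontinuous function on a Euclidean space is variationally convex at $\ox$ for $\ov$ if and only if it is prox-regular there and its Moreau envelopes are locally convex around $\ox+\lm\ov$ for small $\lm$. We determine exactly how far this theorem extends. Replace the quadratic by any lower semicontinuous, convex and supercoercive kernel $k$ on a Banach space $X$, and the base point by $\ox+\lm\ow$ with $\ov\in\partial k(\ow)$. We prove that the theorem remains true if and only if $\partial k$ is a homeomorphism of an open subset of $X$ onto $X^*$. In $\R^n$ these are the Legendre kernels. For the usual, untilted Moreau envelope the condition means that the norm and the dual norm are both Fr\'echet differentiable, as they are in $L^p$ for $1<p<\infty$. Each of the two implications of the theorem corresponds to one of the two norms. We also find the exact class for variational strong convexity, together with a sharp modulus.\par}

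\section{Introduction}\label{sec:intro}

An extended-real-valued lower semicontinuous (l.s.c.) function is {\em variationally convex}, in the sense of Rockafellar \cite{r19}, when its values and subgradients near a given primal-dual pair cannot be told apart from those of a convex function. Khanh, Mordukhovich and Phat \cite[Theorem~3.2]{kmp} showed that the {\em Moreau envelope} $e_\lm\ph$ turns this property into ordinary convexity. For an l.s.c.\ prox-bounded function $\ph$ on the Euclidean space $\R^n$ and $\ov\in\partial\ph(\ox)$, their theorem reads
\begin{equation}\label{kmp}
\begin{array}{c}\ph\text{ is variationally convex}\\ \text{at }\ox\text{ for }\ov\end{array}
\iff
\begin{array}{c}\ph\text{ is prox-regular at }\ox\text{ for }\ov,\text{ and }e_\lm\ph\text{ is locally}\\ \text{convex around }\ox+\lm\ov\text{ for all small }\lm>0.\end{array}
\end{equation}
It is a local version of the fact that convexity of the envelope forces convexity of the function \cite{wang}.

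The Euclidean theory now includes descriptions by proximal mappings \cite{lwy,r21}, second-order criteria without subdifferential continuity \cite{gf}, and a theory of the variational modulus of convexity \cite{pr,r26}. The work closest to ours is that of Khanh, Khoa, Mordukhovich and Phat \cite{kkmp1,kkmp2}, who carried \eqref{kmp} to infinite dimensions. Beyond Hilbert spaces they use hypotheses that include {\em $2$-uniform convexity}, and they replace $e_\lm\ph$ by the {\em tilted envelope} $e_\lm(\ph-\ov)$, considered around $\ox$. In a Hilbert space the two envelopes differ by a translation and an affine term. In other spaces the tilted envelope is a different function for each $\ov$, and it does not tell us what happens to $e_\lm\ph$ itself. Non-Euclidean envelopes of another kind, built from Bregman distances, are studied in \cite{loc,wt}.

We ask for which envelopes \eqref{kmp} is true. Given an l.s.c., convex and supercoercive {\em kernel} $k$ on a Banach space $X$, possibly with infinite values, consider
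\begin{equation}\label{env}
e^k_\lm\ph(x):=\inf_{y\in X}\Big\{\ph(y)+\lm k\Big(\frac{x-y}{\lm}\Big)\Big\}.
\end{equation}
This is the standard smoothing by infimal convolution \cite{bh}, and $k=\frac12\|\cdot\|^2$ gives $e_\lm\ph$. The counterpart of the point $\ox+\lm\ov$ is $\ox+\lm\ow$ with $\ov\in\partial k(\ow)$.

Our {\em main result}, Theorem~\ref{main}, is a complete answer: {\em the equivalence \eqref{kmp} holds for the envelopes \eqref{env} if and only if $\partial k$ is a homeomorphism of an open subset of $X$ onto $X^*$}. In $\R^n$ this singles out the {\em Legendre kernels}. For the usual Moreau envelope it singles out the spaces whose {\em duality mapping is a homeomorphism}. Thus \eqref{kmp} holds without tilting in every $L^p$ with $1<p<\infty$, and in every reflexive space after renorming. No quadratic growth or second-order smoothness of the kernel is needed. Moreover, the two implications separate: ``$\Longrightarrow$'' is governed by the Fr\'echet differentiability of $k$, and ``$\Longleftarrow$'' by that of its conjugate $k^*$. Necessity is proved by constructing a counterexample for every kernel that violates either condition.

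The proof in \cite{kmp} starts from the fact that the proximal mapping of a prox-regular function is single-valued near $\ox+\lm\ov$ and sends this point to $\ox$. Both properties fail already for a polynomial on $\R^2$ with the $\ell^4$ norm (Example~\ref{ex:l4}). Our substitute is the observation that convexity of the envelopes in $x$ forces their value at $\ox+\lm\ow$ to be {\em convex in the parameter $\lm$}. This identifies $\ox$ as the proximal point. We then recover a convex minorant of $\ph$ by a local sup-convolution, a device that goes back to Lasry and Lions \cite{ll} and to the proximal hulls of \cite{rw}. The other tools are classical: Ekeland's principle, and \v Smulyan's duality between differentiability and well-posedness in the form due to Asplund and Rockafellar \cite{ar}.

Section~\ref{sec:prelim} collects definitions and a normalization. Section~\ref{sec:suff} proves the characterization for the kernels described above, and Section~\ref{sec:nec} shows that it holds for no others. Section~\ref{sec:strong} treats variational strong convexity, and Section~\ref{sec:concl} lists what remains open.

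\section{Preliminaries and Discussions}\label{sec:prelim}

Throughout, $X\ne\{0\}$ is a real Banach space and $\oR:=(-\infty,\infty]$. We write $\B_r$ for the closed ball of radius $r$ about the origin of $X$ or $X^*$, and $\delta_\Omega$ for the indicator function of a set $\Omega$. A function is {\em locally convex} around a point if it is finite and convex on a neighborhood of that point. {\em Strong convexity with modulus $\sigma>0$} is understood as
$$
f\big((1-t)x+ty\big)\le(1-t)f(x)+tf(y)-\frac\sigma2t(1-t)\|x-y\|^2,\quad t\in(0,1).
$$
Outside Hilbert spaces this differs from the convexity of $f-\frac\sigma2\|\cdot\|^2$; see \cite[Section~3]{kkmp2}.

The symbols $\widehat\partial\ph$ and $\partial\ph$ denote the regular and limiting subdifferentials \cite{m06}. We use only the following standard facts. The construction $\partial\ph$ is local, contains $\widehat\partial\ph$, and obeys the usual rules for translations and for adding continuous affine functions. It is the subdifferential of convex analysis for convex $\ph$ and the gradient for ${\cal C}^1$-smooth $\ph$. For locally Lipschitzian $\ph$ it satisfies
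\begin{equation}\label{clarke}
\la v,h\ra\le\limsup_{z\to x,\;t\downarrow0}\frac{\ph(z+th)-\ph(z)}{t}\quad\text{for all }v\in\partial\ph(x),\;h\in X.
\end{equation}

\begin{Definition}[\bf prox-regularity and variational convexity]\label{def:vc}
Let $\ph\colon X\to\oR$ be l.s.c., and let $\ov\in\partial\ph(\ox)$.

{\bf(i)} The function $\ph$ is {\em prox-regular} at $\ox$ for $\ov$ if there are $\ve>0$ and $r\ge0$ such that
$$
\ph(x)\ge\ph(u)+\la v,x-u\ra-\frac r2\|x-u\|^2
$$
whenever $x,u\in\ox+\B_\ve$, $v\in\partial\ph(u)\cap(\ov+\B_\ve)$, and $\ph(u)<\ph(\ox)+\ve$.

{\bf(ii)} It is {\em variationally convex} at $\ox$ for $\ov$ if there are an open convex neighborhood $U\times V$ of $(\ox,\ov)$, a number $\ve>0$, and an l.s.c.\ convex function $\psi\le\ph$ on $U$ such that
\begin{equation}\label{vc}
(U_\ve\times V)\cap\gph\partial\ph=(U\times V)\cap\gph\partial\psi,\quad\text{where }U_\ve:=\{x\in U\mid\ph(x)<\ph(\ox)+\ve\},
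\end{equation}
and $\ph(x)=\psi(x)$ for all pairs $(x,v)$ in this set. It is {\em variationally strongly convex} with modulus $\sigma$ if $\psi$ can be chosen strongly convex on $U$ with this modulus.
\end{Definition}

The definitions show directly that variational convexity implies prox-regularity with $r=0$, and that a variationally convex ${\cal C}^1$-smooth function coincides with $\psi$ near $\ox$; cf.\ \cite[Remark~2.4]{kmp}.

\begin{Definition}[\bf kernels]\label{def:kernel}
A {\em kernel} is a proper l.s.c.\ convex function $k\colon X\to\oR$ with $k(w)/\|w\|\to\infty$ as $\|w\|\to\infty$. We put $k_\lm:=\lm k(\cdot/\lm)$. A function $f\colon X\to\oR$ is {\em $k$-prox-bounded} if $e^k_{\lm_0}f$ is bounded from below on bounded sets for some $\lm_0>0$. Borrowing a name from \cite{bv}, we call a kernel {\em Fr\'echet--Legendre} if

{\bf(L1)} $k$ is finite around, and Fr\'echet differentiable at, every point of $\dom\partial k$;

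{\bf(L2)} $k^*$ is Fr\'echet differentiable on $X^*$.
\end{Definition}

The conjugate of a kernel is bounded on bounded sets, hence continuous. Every Lipschitz continuous function is $k$-prox-bounded, and for $k=\frac12\|\cdot\|^2$ we get the usual prox-boundedness. Since the infimal convolution of $k_\lm$ and $k_t$ is $k_{\lm+t}$, we have the semigroup law
\begin{equation}\label{semi}
e^k_{\lm+t}f=e^k_t(e^k_\lm f)\quad\text{whenever }e^k_\lm f>-\infty.
\end{equation}

Call a sequence $\{w_n\}\subset X$ {\em $v$-maximizing} if $\la v,w_n\ra-k(w_n)\to k^*(v)$. The next lemma is classical \cite{ar}; we recall its short proof.

\begin{Lemma}[\bf differentiability of the conjugate and well-posedness]\label{smul}
If $k$ is a kernel and $k^*$ is Fr\'echet differentiable at $v$, then $w:=\nabla k^*(v)$ belongs to $X$, it is the only point with $v\in\partial k(w)$, and every $v$-maximizing sequence converges to $w$ in norm.
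\end{Lemma}
\begin{proof}
For two $v$-maximizing sequences there are $\ve_n\to0$ such that
$$
\la h,w_n-w_n'\ra\le k^*(v+h)+k^*(v-h)-2k^*(v)+\ve_n\quad\text{for all }h\in X^*.
$$
Take the supremum over $\|h\|=t$, divide by $t$, and let $n\to\infty$ and then $t\downarrow0$. This gives $\|w_n-w_n'\|\to0$. Thus all $v$-maximizing sequences are Cauchy and have a common limit $w$. Lower semicontinuity yields $v\in\partial k(w)$, and so $w=\nabla k^*(v)$. Uniqueness follows by considering constant sequences.
\end{proof}

\begin{Remark}[\bf descriptions of Fr\'echet--Legendre kernels]\label{rem:leg}
A continuous convex function on an open set is Fr\'echet differentiable if and only if its subdifferential has a norm-continuous selection \cite[Proposition~2.8]{phelps}. Together with Lemma~\ref{smul}, this shows that $k$ is Fr\'echet--Legendre if and only if $\partial k$ is a single-valued homeomorphism of an open subset of $X$ onto $X^*$. In $\R^n$, conditions (L1) and (L2) are essential smoothness and essential strict convexity \cite[Theorems~26.1 and 26.3]{r70}, so they define the kernels of Legendre type. For $k=\frac12\|\cdot\|^2$, the mapping $\partial k$ is the duality mapping $J$. Then (L1) and (L2) mean that the norm and the dual norm, respectively, are Fr\'echet differentiable off the origin.
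\end{Remark}

\begin{Remark}[\bf normalization]\label{rem:norm}
Given $\ov\in\partial\ph(\ox)\cap\partial k(\ow)$, put
$$
\widetilde\ph(x):=\ph(\ox+x)-\ph(\ox)-\la\ov,x\ra,\qquad\widetilde k(w):=k(\ow+w)-k(\ow)-\la\ov,w\ra.
$$
Then $\widetilde k$ is a kernel, $\widetilde k^*(v)=k^*(\ov+v)-k^*(\ov)-\la v,\ow\ra$, and
$$
e^k_\lm\ph(\ox+\lm\ow+x)=e^{\widetilde k}_\lm\widetilde\ph(x)+\ph(\ox)+\lm k(\ow)+\la\ov,x\ra.
$$
All the properties defined above pass between $(\ph,k)$ and $(\widetilde\ph,\widetilde k)$. For variational convexity, note that $\ph(x)-\ph(\ox)\le\la v,x-\ox\ra$ on the set \eqref{vc}, so that $\ve$ can be decreased at will after shrinking $U\times V$. We may therefore assume in the proofs that
$$
\ox=\ow=0,\quad\ov=0,\quad\ph(0)=0,\quad k\ge k(0)=0,
$$
and we call such data {\em normalized}. In this case $k^*\ge k^*(0)=0$, the functions $k_\lm$ are nonincreasing in $\lm$, and $e^k_\lm\ph\le\min\{\ph,k_\lm\}$.
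\end{Remark}

The following example shows why the Euclidean argument is not available.

\begin{Example}[\bf prox-regularity does not control the proximal mapping]\label{ex:l4}
Equip $\R^2$ with the $\ell^4$ norm and let $\ph(y):=y_1-y_2^2$, $\ox:=0$, and $\ow:=(1,0)$. Then $\nabla\ph(\ox)=J(\ow)$. The function $y\mapsto\ph(y)+\|\lm\ow-y\|^2/(2\lm)$ has minimum $\lm/2$ on the line $y_2=0$, while its value at $(0,s)$ is $\lm/2-s^2+O(s^4)$. By symmetry, for every small $\lm$ it has at least two minimizers, and $\ox$ is not one of them.
\end{Example}

\section{Variational Convexity via Envelopes with Legendre Kernels}\label{sec:suff}

We start with two situations in which the infimum in \eqref{env} can be restricted to a small ball.

\begin{Lemma}[\bf localization of the infimum]\label{loc}
Let $k$ be a normalized kernel, $f\colon X\to\oR$, and $s>0$.

{\bf(i)} If $f$ is $k$-prox-bounded, then for all small $\lm>0$ we have $f(y)+k_\lm(x-y)\ge1$ whenever $\|x\|\le s/2$ and $\|y\|\ge s$.

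{\bf(ii)} Fix $\lm>0$. Suppose that $e:=e^k_\lm f$ is finite and continuous at $0$, that $e(x)\ge e(0)+\la v,x\ra$ near $0$, and that $k^*$ is Fr\'echet differentiable at $v$ with $w:=\nabla k^*(v)$. Then for all $x$ near $0$, the infimum defining $e(x)$ can be restricted to $y\in-\lm w+\B_s$.
\end{Lemma}
\begin{proof}
Let $\kappa_\lm:=\inf\{k_\lm(z)\mid\|z\|=s/2\}$. For $\|x\|\le s/2$ and $\|y\|\ge s$, put $z:=x-y$ and $\alpha:=s/(2\|z\|)\in(0,1]$. Convexity and $k_\lm(0)=0$ give $k_\lm(z)\ge k_\lm((1-\alpha)z)+k_\lm(\alpha z)$. Since $y+(1-\alpha)z=x-\alpha z\in\B_s$, we obtain
\begin{equation}\label{far}
f(y)+k_\lm(x-y)\ge\inf_{\B_s}e^k_\lm f+\kappa_\lm,
\end{equation}
provided that this infimum is not $-\infty$. In case (i) it is bounded from below as $\lm\downarrow0$, while $\kappa_\lm\to\infty$ by supercoercivity.

In case (ii), replace $k$ by $k(w+\cdot)-k(w)-v$ and $f$ by $f(\cdot-\lm w)-v+\lm k(w)-e(0)$. The new envelope is $e-e(0)-v$, so we may assume that $v=0$, $w=0$, and $e(0)=0$. Decrease $s$ so that $e\ge0$ on $\B_s$. Lemma~\ref{smul} gives $\kappa_\lm>0$. By \eqref{far}, the points with $\|y\|\ge s$ give values at least $\kappa_\lm$, whereas $e(x)<\kappa_\lm$ near $0$.
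\end{proof}

The next lemma removes the obstacle exhibited in Example~\ref{ex:l4}.

\begin{Lemma}[\bf convexity in the parameter identifies the proximal point]\label{param}
Let $k$ be a normalized kernel satisfying {\rm(L2)} with $\dom\partial k$ open. Let $\ph$ be $k$-prox-bounded with $\ph(0)=0$ and $0\in\widehat\partial\ph(0)$. If $e^k_\lm\ph$ is locally convex around $0$ for all small $\lm>0$, then $e^k_\lm\ph(0)=0$ for all small $\lm>0$.
\end{Lemma}
\begin{proof}
Write $e_\lm:=e^k_\lm\ph$ and $m(\lm):=e_\lm(0)\le0$. Choose $\lm_1\in(0,\lm_0)$, with $\lm_0$ from Definition~\ref{def:kernel}, so that $e_\lm$ is locally convex around $0$ for $\lm\in(0,\lm_1)$. We claim that $m$ is convex on $(0,\lm_1)$.

Fix $\lm$ in this interval. The kernel is continuous on the open set $\dom\partial k\ni0$. Hence $e_\lm\le k_\lm$ is bounded from above, and therefore continuous, near $0$. Thus there are $v\in X^*$ and $s>0$ with
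\begin{equation}\label{supp}
e_\lm(x)\ge m(\lm)+\la v,x\ra\quad\text{for all }x\in\B_s.
\end{equation}
Put $w:=\nabla k^*(v)\in\dom\partial k$. By \eqref{semi} the function $e_\lm$ is $k$-prox-bounded. Applying Lemma~\ref{loc}(i) to it, we get for small $t>0$ that
$$
m(\lm+t)=\inf_{y\in\B_s}\big\{e_\lm(y)+k_t(-y)\big\}\ge m(\lm)+\inf_{y\in X}\big\{\la v,y\ra+k_t(-y)\big\}=m(\lm)-tk^*(v).
$$
The semigroup law also gives $e_\lm(tw)\le m(\lm-t)+tk(w)$. By \eqref{supp} this yields $m(\lm-t)\ge m(\lm)+tk^*(v)$ for small $t>0$. Adding the two estimates, we obtain
\begin{equation}\label{mid}
m(\lm+t)+m(\lm-t)\ge2m(\lm)\quad\text{for all small }t>0.
\end{equation}
Further, Lemma~\ref{loc}(ii) allows us to restrict the infimum defining $m(\lm)$ to points $y$ with $-y/\lm\in\dom\partial k$. For such $y$, the majorant $\mu\mapsto\ph(y)+k_\mu(-y)$ of $m$ is continuous at $\lm$. Hence $m$ is upper semicontinuous at $\lm$.

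If $m$ were not convex, then for some affine function $a$ the difference $m-a$ would vanish at the endpoints of a compact subinterval and have a positive maximum on it. The largest maximizer exists by upper semicontinuity and violates \eqref{mid}. This proves the claim.

Now let $\ve>0$ and choose $s>0$ with $\ph\ge-\ve\|\cdot\|$ on $\B_s$. By Lemma~\ref{loc}(i), for small $\lm$ we have
$$
0\ge m(\lm)\ge\inf_{y\in X}\big\{k_\lm(-y)-\ve\|y\|\big\}=-\lm\sup_{\B_\ve}k^*.
$$
Since $k^*$ is continuous and $k^*(0)=0$, it follows that $m(\lm)=o(\lm)$ as $\lm\downarrow0$. By convexity $m(\lm)/\lm$ is nondecreasing, and so it is nonnegative. Therefore $m=0$ on $(0,\lm_1)$.
\end{proof}

Both implications of the theorem below pass through the following auxiliary notion.

\begin{Definition}[\bf convex models]
Let $\ph(0)=0$. A {\em convex model of $\ph$ of radius $\rho>0$} is an l.s.c.\ convex function $\psi\colon X\to\oR$ such that $\psi\ge\psi(0)=0$, $\psi\le\ph$ on $\B_\rho$, and
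$$
\psi(y)=\ph(y)\quad\text{whenever }y\in\B_\rho\text{ and }\partial\psi(y)\cap\B_\rho\ne\emptyset.
$$
\end{Definition}

The radius of a model can always be decreased. If $\ph$ is variationally convex at $0$ for $0$ and $\psi$ is taken from \eqref{vc}, then $\psi+\delta_{\B_{2\rho}}$ is a convex model of radius $\rho$ for small $\rho$.

\begin{Lemma}[\bf properties of convex models]\label{model}
Let $\psi$ be a convex model of $\ph$ of radius $\rho$.

{\bf(i)} Let $g\colon X\to\oR$ be l.s.c., convex and bounded from below, and let $\tau>0$ be such that $g$ is finite on $\B_{2\tau}$ with $\sup_{\B_{2\tau}}g-\inf_Xg<\rho\tau/2$. Then
$$
\inf_{y\in\B_\rho}\big\{\ph(y)+g(x-y)\big\}=\inf_{y\in\B_\rho}\big\{\psi(y)+g(x-y)\big\}\quad\text{for all }x\in\B_\tau.
$$

{\bf(ii)} Let $r\ge1$ and $\tau:=\rho/(10r)$. Suppose that $\|u\|\le\tau$, $\|v\|\le\tau$, and
$$
\ph(y)\ge\ph(u)+\la v,y-u\ra-\frac r2\|y-u\|^2\quad\text{for all }y\in\B_\rho.
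$$
Then $\psi(u)=\ph(u)$ and $v\in\partial\psi(u)$.
\end{Lemma}
\begin{proof}
In (i) only the inequality ``$\le$'' needs proof. Put $F:=\psi+g(x-\cdot)+\delta_{\B_\rho}$. The last two summands are finite and continuous at $0\in\dom\psi$. For each $\ve>0$, Ekeland's principle and the convex sum rule provide $y\in\B_\rho$ with $F(y)\le\inf F+\ve$ and
$$
v\in\partial\psi(y),\quad p\in\partial g(x-y),\quad q\in\partial\delta_{\B_\rho}(y),\quad\|v+q-p\|\le\ve.
$$
We have $\la v,y\ra\ge\psi(y)\ge0$ and $\la q,y\ra=\rho\|q\|$, so that $\rho\|q\|\le\la p,y\ra+\ve\rho$. It follows that $\|q\|\le\|p\|+\ve$ and $\la p,y\ra\ge-\ve\rho$. For $z\in\B_\tau$ we then get
$$
g(x+z)\ge g(x-y)+\la p,z+y\ra\ge\inf g+\la p,z\ra-\ve\rho.
$$
Hence $\tau\|p\|\le\sup_{\B_{2\tau}}g-\inf g+\ve\rho$, and so $\|v\|\le2\|p\|+2\ve<\rho$ when $\ve$ is small. Thus $\ph(y)=\psi(y)$, and (i) follows by letting $\ve\downarrow0$.

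For (ii), apply (i) with $x=u$ and $g:=v+\frac r2\|\cdot\|^2$. This is allowed because
$$
\sup_{\B_{2\tau}}g-\inf g\le2\tau^2+2r\tau^2+\frac{\tau^2}{2r}<5r\tau^2=\frac{\rho\tau}2.
$$
We obtain $\psi(y)+g(u-y)\ge\ph(u)\ge\psi(u)$ for all $y\in\B_\rho$. Taking $y=u$ gives $\psi(u)=\ph(u)$, and the same inequality shows that $v\in\widehat\partial\psi(u)=\partial\psi(u)$.
\end{proof}

\begin{Lemma}[\bf convex models from convex envelopes]\label{deconv}
Let $k$ be a normalized kernel satisfying {\rm(L2)}, and let $\ph$ be l.s.c.\ with $\ph(0)=0$. Suppose that for some $\lm>0$ the envelope $e:=e^k_\lm\ph$ is finite, continuous, convex and nonnegative near $0$. Then $\ph$ has a convex model. If $e$ is strongly convex near $0$, the model can be chosen strongly convex with the same modulus.
\end{Lemma}
\begin{proof}
Let $e$ have the stated properties on $\B_{2s}$, and note that $e(0)=0$. By Lemma~\ref{loc}(ii) with $v=0$, there is $\eta\in(0,s/2]$ such that for $x\in\B_{2\eta}$ the infimum defining $e(x)$ can be restricted to $\B_s$. Define
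$$
\psi(x):=\sup\big\{e(x+d)-k_\lm(d)\;\big|\;d\in\B_\eta\cap\dom k_\lm\big\}\quad\text{for }x\in\B_s,
$$
and $\psi(x):=\infty$ otherwise. This function is l.s.c.\ and convex, and it inherits any modulus of strong convexity of $e$. On $\B_s$ we have $0\le e\le\psi\le\ph$, and in particular $\psi(0)=0$.

The mapping $\nabla k^*$ is continuous and vanishes at $0$, so there is $\rho\in(0,\eta]$ with $\lm\nabla k^*(\B_\rho)\subset\B_\eta$. Take $u\in\B_\rho$ and $v\in\partial\psi(u)\cap\B_\rho$, and put $d:=\lm\nabla k^*(v)$. Choose $y_n\in\B_s$ such that, with $d_n:=u+d-y_n$,
\begin{equation}\label{seq}
\ph(y_n)+k_\lm(d_n)\to e(u+d)\le\psi(u)+k_\lm(d).
\end{equation}
Since $\ph(y_n)\ge\psi(y_n)\ge\psi(u)+\la v,d-d_n\ra$, we deduce that
$$
\liminf_{n\to\infty}\big[\la v,d_n\ra-k_\lm(d_n)\big]\ge\la v,d\ra-k_\lm(d)=\lm k^*(v).
$$
Thus $\{d_n/\lm\}$ is $v$-maximizing. Lemma~\ref{smul} gives $d_n\to d$, that is, $y_n\to u$. Lower semicontinuity of $\ph$ and $k$ in \eqref{seq} now yields $\ph(u)\le\psi(u)$. Hence $\psi$ is a convex model of radius $\rho$.
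\end{proof}

We can now prove the extension of \eqref{kmp}, with separate hypotheses for its two implications.

\begin{Theorem}[\bf characterization of variational convexity via envelopes with general kernels]\label{char}
Let $k$ be a kernel on a Banach space $X$, let $\ph\colon X\to\oR$ be l.s.c.\ and $k$-prox-bounded, and let $\ov\in\partial\ph(\ox)\cap\partial k(\ow)$. Consider the assertions:

{\bf(i)} $\ph$ is variationally convex at $\ox$ for $\ov$.

{\bf(ii)} $\ph$ is prox-regular at $\ox$ for $\ov$, and $e^k_\lm\ph$ is locally convex around $\ox+\lm\ow$ for all small $\lm>0$.

{\bf(iii)} $\ph$ is prox-regular at $\ox$ for $\ov$, and for some $\lm>0$ the envelope $e^k_\lm\ph$ is locally convex around $\ox+\lm\ow$ and takes the value $\ph(\ox)+\lm k(\ow)$ at this point.

\noindent
If $k$ is finite around $\ow$ and Fr\'echet differentiable at $\ow$, then {\rm(i)} implies {\rm(ii)} and {\rm(iii)}. If $\dom\partial k$ is open and {\rm(L2)} holds, then {\rm(ii)}$\Longrightarrow${\rm(iii)}$\Longrightarrow${\rm(i)}. In particular, the three assertions are equivalent for every Fr\'echet--Legendre kernel.
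\end{Theorem}
\begin{proof}
Assume that the data are normalized. Suppose first that (i) holds and that $k(w)=o(\|w\|)$ as $w\to0$. Then $\ph$ is prox-regular and has a convex model $\psi$ of some radius $\rho$. For small $\lm$, Lemma~\ref{loc}(i) restricts the infimum defining $e^k_\lm\ph(x)$ to $\B_\rho$ whenever $\|x\|\le\rho/2$ and $k_\lm(x)<1$. Since $\sup_{\B_{2\tau}}k_\lm=o(\tau)$, Lemma~\ref{model}(i) applies to $g=k_\lm$ and gives
\begin{equation}\label{equal}
e^k_\lm\ph(x)=\inf_{y\in\B_\rho}\big\{\psi(y)+k_\lm(x-y)\big\}\quad\text{for all }x\text{ near }0.
\end{equation}
The right-hand side is convex and lies between $0$ and $k_\lm(x)$. This proves (ii) and (iii).

From now on let $\dom\partial k$ be open and let (L2) hold. Prox-regularity gives $0\in\widehat\partial\ph(0)$, so (ii)$\Longrightarrow$(iii) follows from Lemma~\ref{param}.

To prove (iii)$\Longrightarrow$(i), take $\lm$ from (iii) and constants $\ve\in(0,1)$ and $r\ge1$ of prox-regularity. The envelope $e:=e^k_\lm\ph\le k_\lm$ is convex and continuous near $0$, with $e(0)=0$. Hence $\partial e(0)$ is nonempty and closed. We claim that $0\in\partial e(0)$. This is immediate from $e\le k_\lm$ if $k$ is differentiable at $0$, and in general we argue by contradiction.

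If $0\notin\partial e(0)$, there is $p\in\partial e(0)$ such that $(1-t)p\notin\partial e(0)$ for all $t\in(0,1]$. Since $k_\lm\ge e\ge p$ near $0$, we have $p\in\partial k(0)$ and $\nabla k^*(p)=0$. Thus $k-p$ is a normalized kernel satisfying (L2). The envelope of $\ph-p$ with this kernel is $e-p$, which is nonnegative near $0$. By Lemma~\ref{deconv}, $\ph-p$ has a convex model $\psi_p$ of some radius $\rho\le\ve$. On $\B_\rho$ we have $\ph-p\ge0$ and $\ph\ge-\frac r2\|\cdot\|^2$, so that
$$
\ph-p\ge t(\ph-p)\ge-tp-\frac r2\|\cdot\|^2\quad\text{for }t\in(0,1).
$$
For small $t$, Lemma~\ref{model}(ii) yields $-tp\in\partial\psi_p(0)$, and therefore $\ph\ge(1-t)p$ on $\B_\rho$. We also have $k_\lm\ge(1-t)p$ on $X$. By Lemma~\ref{loc}(ii) with $v=p$, the infimum defining $e(x)$ can be restricted to $\B_\rho$ for $x$ near $0$. Hence $e\ge(1-t)p$ near $0$, contrary to the choice of $p$.

Thus $e\ge0$ near $0$, and Lemma~\ref{deconv} gives a convex model $\psi$ of $\ph$ of some radius $\rho\le\ve$. Let $U\subset X$ and $V\subset X^*$ be the open balls of radius $\tau:=\rho/(10r)$ about the origins. If $(u,v)\in(U_\ve\times V)\cap\gph\partial\ph$, then prox-regularity and Lemma~\ref{model}(ii) give $\psi(u)=\ph(u)$ and $v\in\partial\psi(u)$. Conversely, let $(u,v)\in(U\times V)\cap\gph\partial\psi$. Then $\ph(u)=\psi(u)\le\la v,u\ra<\ve$, and $\ph\ge\psi\ge\ph(u)+\la v,\cdot-u\ra$ on $\B_\rho$. Hence $u\in U_\ve$ and $v\in\widehat\partial\ph(u)\subset\partial\ph(u)$. This establishes \eqref{vc} and proves (i).
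\end{proof}

As in the Euclidean case, the resulting convex function is smooth.

\begin{Corollary}[\bf smoothness of the envelope]
Let $k$ be Fr\'echet--Legendre, and let the assertions of Theorem~{\rm\ref{char}} hold. For every small $\lm>0$ there is a neighborhood of $\ox+\lm\ow$ on which $e:=e^k_\lm\ph$ is convex and ${\cal C}^1$-smooth, and on which the infimum in \eqref{env} is attained exactly at $y=x-\lm\nabla k^*(\nabla e(x))$.
\end{Corollary}
\begin{proof}
Normalize, take $x$ in an open ball on which $e$ is convex and continuous, and pick $v\in\partial e(x)$. Lemma~\ref{loc}(ii), applied to $\ph(x+\cdot)$, and lower semicontinuity show that the infimum is attained at $y:=x-\lm\nabla k^*(v)$. For any minimizer $y'$, the function $\ph(y')+k_\lm(\cdot-y')$ majorizes $e$ and agrees with it at $x$. Hence $v\in\partial k((x-y')/\lm)$, which gives $y'=y$. By (L1) this majorant is Fr\'echet differentiable at $x$, and so is $e$. Fr\'echet differentiable convex functions are ${\cal C}^1$-smooth.
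\end{proof}

In the Euclidean setting one sufficiently small $\lm$ is enough in (ii). For general kernels even a sequence $\lm_n\downarrow0$ is not enough, so the interval of parameters in Lemma~\ref{param} is really used.

\begin{Example}[\bf a sequence of parameters does not suffice]
On $\R$ let $k(w):=w^4/4$. Take a ${\cal C}^\infty$ function $\beta\colon\R\to[0,1]$ supported in $[1,2]$ that equals $1$ exactly at $3/2$ and has $\beta''(3/2)<0$. Put $a_n:=1/n!$ and $\ph(y):=-\sum_{n\ge2}a_n^3\beta(y/a_n)$. This function is ${\cal C}^2$-smooth, and $0$ is a stationary point but not a local minimizer. Hence $\ph$ is prox-regular but not variationally convex at $0$ for $0$.

Let $\lm_n^3:=a_{n-1}/4$ and $F_n(y):=\ph(y)+k_{\lm_n}(-y)=\ph(y)+y^4/a_{n-1}$. Since $\ph(y)\ge-|y|^3$ and $\ph$ vanishes on $(-\infty,0]\cup[2a_n,a_{n-1}]$, we have $F_n\ge0$ outside $[0,2a_n]$. Also $F_n\ge-a_{n+1}^3$ on $[0,a_n]$, while $F_n(a_ns)=a_n^3(s^4/n-\beta(s))$ for $s\in[1,2]$. For large $n$, all minimizers of $F_n$ therefore lie in the interior of an interval around $3a_n/2$ on which $\ph$ is convex. For $x$ near $0$ the infimum in \eqref{env} can be restricted to this interval. Thus $e^k_{\lm_n}\ph$ is locally convex around $0$.
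\end{Example}

\section{Necessity of the Legendre Conditions}\label{sec:nec}

We now show that each differentiability assumption in Theorem~\ref{char} is necessary for the corresponding implication. The first construction is a radial function whose slope oscillates between two positive values.

\begin{Proposition}[\bf nonsmooth kernels destroy convexity]\label{cx1}
Let $k$ be a kernel and $\ov\in\partial k(\ow)$. Suppose that $k$ is not finite around $\ow$ or is not Fr\'echet differentiable there. Then there is a Lipschitz continuous function $\ph\colon X\to\R$, variationally convex at $0$ for $\ov$, such that $e^k_\lm\ph$ is not locally convex around $\lm\ow$ for any $\lm>0$.
\end{Proposition}
\begin{proof}
Let $k$ be normalized, and put $g(w):=\inf_z\{k(z)+\|w-z\|\}$. This function is convex and $1$-Lipschitz with $0\le g\le k$. Suppose that $g(w)=o(\|w\|)$. Then for $w$ near $0$ any $p\in\partial g(w)$ has $\|p\|\le1/2$, and so
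$$
k(z)+\|w-z\|\ge g(w)+\la p,z-w\ra+\|w-z\|\ge g(w)+\tfrac12\|w-z\|.
$$
Minimizing sequences for $g(w)$ then converge to $w$, and lower semicontinuity gives $k=g$ near $0$. This contradicts the assumption on $k$. Hence there are $\gamma>0$ and $w_j\to0$ with
$$
r_j:=\|w_j\|\in(0,1)\quad\text{and}\quad g(w_j)\ge4\gamma r_j.
$$
Passing to a subsequence, assume that $\sqrt{r_{j+1}}\le r_j^2/j$. With $|\cdot|$ denoting Lebesgue measure, define
$$
I:=\bigcup_{j\ge1}\big[r_j^2,\sqrt{r_j}\,\big],\qquad h(s):=\gamma s+\big|I\cap[0,s]\big|,\qquad\ph(x):=h(\|x\|).
$$

We have $\ph\ge\psi:=\gamma\|\cdot\|$, so $\B_\gamma\subset\partial\ph(0)$. Let $x\ne0$. For $z$ near $x$ and $t\in(0,1)$,
$$
\|z-tx\|-\|z\|\le-t\big(\|z\|-\|z-x\|\big)<0.
$$
Since $h(s)-\gamma s$ is nondecreasing, \eqref{clarke} in the direction $-x$ gives $\la v,x\ra\ge\gamma\|x\|$, and thus $\|v\|\ge\gamma$, for all $v\in\partial\ph(x)$. With $V:=\inte\B_\gamma$, both sides of \eqref{vc} are therefore equal to $\{0\}\times V$. Hence $\ph$ is variationally convex at $0$ for $0$.

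Fix $\lm>0$ and suppose that $e:=e^k_\lm\ph$ is convex near $0$. We have $0\le e\le\ph$ and
$$
h(r_j^2)\le\gamma r_j^2+\sqrt{r_{j+1}}\le(\gamma+1/j)r_j^2.
$$
Convexity along rays gives $e\le(\gamma+1/j)\|\cdot\|$ on $\B_{r_j^2}$ for large $j$. Therefore
\begin{equation}\label{upper}
\limsup_{x\to0}e(x)/\|x\|\le\gamma.
\end{equation}
On the other hand, put $x_j:=\lm w_j$ and $s_j:=2\gamma\lm r_j$, so that $s_j\in[r_j^2,\sqrt{r_j}]$ for large $j$. If $\|y\|\le s_j$, then $k_\lm(x_j-y)\ge\lm g(w_j)-\|y\|\ge s_j$. If $\|y\|\ge s_j$, then $\ph(y)\ge h(s_j)\ge s_j-r_j^2$. Hence $e(x_j)/\|x_j\|\ge2\gamma-r_j/\lm$, which contradicts \eqref{upper}.
\end{proof}

The second construction places small bumps at slopes that the envelope does not reach. Each bump depends on finitely many linear functionals, so no smoothness of the space is needed.

\begin{Proposition}[\bf nonsmooth conjugates hide nonconvexity]\label{cx2}
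Let $k$ be a kernel and $\ov\in\partial k(\ow)$. Suppose that $k^*$ is not Fr\'echet differentiable at $\ov$. Then there are $\gamma>0$ and a ${\cal C}^\infty$ function $\ph\colon X\to\R$, with bounded derivatives of all positive orders and $\nabla\ph(0)=\ov$, such that:

{\bf(i)} $\ph$ is prox-regular, but not variationally convex, at $0$ for $\ov$;

{\bf(ii)} $e^k_\lm\ph$ is finite and convex on $\lm\ow+\B_{\gamma\lm}$ for every $\lm>0$.
\end{Proposition}
\begin{proof}
Let $k$ be normalized. Since $k^*\ge k^*(0)=0$, there are $\gamma>0$ and nonzero $v_j\to0$ with $k^*(v_j)>\gamma\|v_j\|$. Choose $\eta_j>0$ such that
\begin{equation}\label{bad}
k^*(v)>\gamma\|v\|\quad\text{whenever }\|v-v_j\|\le\eta_j.
\end{equation}
Put $\ve_j:=8^{-j^2}$. Selecting a subsequence of $\{(v_j,\eta_j)\}$ inductively, we arrange that $t_j:=\|v_j\|$ satisfy
$$
\sum_{i\ge j}t_i\le\ve_j\quad\text{and}\quad\sum_{i>j}t_i\le\eta_j\quad\text{for all }j\ge1.
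$$
Fix three ${\cal C}^\infty$ functions on $\R$:
\begin{itemize}
\item a convex function $\theta$ with $\theta=0$ on $(-\infty,1]$ and $\theta'=1$ on $[2,\infty)$;
\item a function $\beta$ with values in $[0,1]$ that vanishes outside $(3,5)$ and has $\beta(4)=1$;
\item a function $\chi$ with values in $[0,1]$ that equals $1$ on $(-\infty,3/4]$ and $0$ on $[1,\infty)$.
\end{itemize}
With $\ell_j(x):=8^j\la v_j,x\ra/t_j$, define
$$
\psi(x):=\sum_{j\ge1}8^{-j}t_j\,\theta\big(\ell_j(x)\big),\qquad b_j(x):=\ve_j\,\beta\big(\ell_j(x)\big)\prod_{i<j}\chi\big(\ell_i(x)\big),\qquad\ph:=\psi+\sum_{j\ge1}b_j.
$$
For each $m\ge1$, the $m$th derivatives of the $j$th terms of both series are bounded on $X$ by $C_m\ve_j(j8^j)^m$ with $C_m$ independent of $j$. These bounds are summable. Thus $\psi$ and $\ph$ are ${\cal C}^\infty$ with bounded derivatives, and in particular $\ph$ is prox-regular. Moreover, $\psi$ is convex, $0\le\psi\le\ph$, and $\ph(0)=0$, so that $\nabla\ph(0)=0$.

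To prove (i), choose $z_j$ with $\ell_j(z_j)=1$ and $\|z_j\|\le\frac65\,8^{-j}$. For $i<j$ we have $\ell_i\le3/4$ at $4z_j$ and at $5z_j$. Hence $\ph(4z_j)\ge b_j(4z_j)=\ve_j$. At $5z_j$ every $b_i$ vanishes, through the factor $\beta(\ell_i)$ if $i\le j$ and through the factor $\chi(\ell_j)$ if $i>j$. Since $\theta(s)\le|s|$, we get
$$
\ph(5z_j)=\psi(5z_j)\le\|5z_j\|\sum_{i\ge j}t_i<\ve_j.
$$
So $\ph$ is not convex on the segment $[0,5z_j]$. As $z_j\to0$ and $\ph$ is ${\cal C}^1$-smooth, it is not variationally convex at $0$ for $0$.

To prove (ii), fix $\lm>0$ and $x\in\B_{\gamma\lm}$. The function $E:=e^k_\lm\psi$ is convex with $0\le E\le\min\{\psi,k_\lm\}$, and hence it is continuous. It suffices to show that $e^k_\lm\ph(x)=E(x)$. Pick $v\in\partial E(x)$. From $k_\lm(z)\ge E(z)\ge\la v,z-x\ra$ for all $z$ we get $\lm k^*(v)\le\la v,x\ra$. Thus $k^*(v)\le\gamma\|v\|$, and \eqref{bad} gives
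\begin{equation}\label{away}
\|v-v_j\|>\eta_j\quad\text{for all }j.
\end{equation}
Let $\psi(y_n)+k_\lm(x-y_n)\to E(x)$. The inequalities
$$
\psi(y)+k_\lm(x-y_n)\ge E(x+y-y_n)\ge E(x)+\la v,y-y_n\ra,\quad y\in X,
$$
show that $\psi-v$ is bounded from below and that $\{y_n\}$ is a minimizing sequence for it. Since $\nabla\psi$ is Lipschitz continuous, $\nabla\psi(y_n)\to v$.

If $b_j(y)\ne0$, then $\ell_j(y)>3$ and $\ell_i(y)<1$ for $i<j$. In this case
$$
\|\nabla\psi(y)-v_j\|=\Big\|\sum_{i>j}\theta'\big(\ell_i(y)\big)v_i\Big\|\le\eta_j.
$$
By \eqref{away}, for each $j$ we thus have $b_j(y_n)=0$ when $n$ is large. Since $0\le b_j\le\ve_j$ and $\sum_j\ve_j<\infty$, it follows that $\ph(y_n)-\psi(y_n)\to0$. Hence $e^k_\lm\ph(x)\le E(x)$, and the opposite inequality follows from $\ph\ge\psi$.
\end{proof}

Combining the two constructions with Theorem~\ref{char} gives the main result.

\begin{Theorem}[\bf exact class of kernels]\label{main}
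For a kernel $k$ on a Banach space $X$, the following are equivalent:

{\bf(a)} $k$ is Fr\'echet--Legendre, i.e., $\partial k$ is a homeomorphism of an open subset of $X$ onto $X^*$.

{\bf(b)} For every l.s.c.\ $k$-prox-bounded function $\ph\colon X\to\oR$ and every $(\ox,\ov)\in\gph\partial\ph$, the function $\ph$ is variationally convex at $\ox$ for $\ov$ if and only if it is prox-regular at $\ox$ for $\ov$ and there is $\ow\in(\partial k)^{-1}(\ov)$ such that $e^k_\lm\ph$ is locally convex around $\ox+\lm\ow$ for all small $\lm>0$.

{\bf(c)} The equivalence in {\rm(b)} holds for all Lipschitz continuous functions $\ph\colon X\to\R$.
\end{Theorem}
\begin{proof}
Under (a), Lemma~\ref{smul} gives $(\partial k)^{-1}(\ov)=\{\nabla k^*(\ov)\}$, and (b) follows from Theorem~\ref{char}. Clearly (b) implies (c).

Assume (c). Applying it to continuous linear functions shows that $\partial k$ is onto. Proposition~\ref{cx2} then yields (L2). By Lemma~\ref{smul}, each $\ov$ has exactly one preimage $\ow$ under $\partial k$. Proposition~\ref{cx1} now yields (L1).
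\end{proof}

\begin{Corollary}[\bf exact class of Banach spaces for the Moreau envelope]\label{spaces}
Let $k=\frac12\|\cdot\|^2$. Assertion {\rm(b)} of Theorem~{\rm\ref{main}} holds if and only if the duality mapping $J$ is a homeomorphism of $X$ onto $X^*$. Furthermore:

{\bf(1)} Implication {\rm(i)}$\Longrightarrow${\rm(ii)} of Theorem~{\rm\ref{char}} holds for all admissible $\ph,\ox,\ov,\ow$ if and only if the norm of $X$ is Fr\'echet differentiable off the origin.

{\bf(2)} If $X$ is reflexive, implication {\rm(ii)}$\Longrightarrow${\rm(i)} holds for all admissible $\ph,\ox,\ov,\ow$ if and only if the norm of $X^*$ is Fr\'echet differentiable off the origin.
\end{Corollary}
\begin{proof}
Here $\dom\partial k=X$, and $J$ is onto when $X$ is reflexive. Apply Remark~\ref{rem:leg}, Theorems~\ref{char} and \ref{main}, and Propositions~\ref{cx1} and \ref{cx2}.
\end{proof}

\begin{Remark}[\bf scope and comparison with known results]\

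{\bf(i)} Corollary~\ref{spaces} covers every space that is uniformly convex and uniformly smooth, in particular $\ell^p$, $L^p$ and $W^{m,p}$ for $1<p<\infty$. Every reflexive space has an equivalent norm for which $J$ is a homeomorphism; see \cite{dgz}. On the other hand, both implications fail for the $\ell^1$ and $\ell^\infty$ norms on $\R^2$.

{\bf(ii)} In $\R^n$, Theorem~\ref{main} says that the characterization holds exactly for the kernels of Legendre type. Examples are $\|w\|_2^p/p$ for $p>1$, the entropy $\sum_iw_i\log w_i$ on $\R^n_+$, and $-\sqrt{1-\|w\|_2^2}$ on the unit ball. The kernel $\frac12\|w\|_2^2$ gives back \cite[Theorem~3.2]{kmp}.

{\bf(iii)} Up to a linear term, the tilted envelope of \cite{kkmp1,kkmp2} is \eqref{env} with $k=\frac12\|\cdot\|^2+\ov$ and $\ow=0$. This kernel is always Fr\'echet differentiable at $0$, and it satisfies (L2) in every $2$-uniformly convex space. Thus Theorem~\ref{char} also contains the envelope characterization of variational convexity from those papers.
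\end{Remark}

\section{Variational Strong Convexity via Envelopes with Legendre Kernels}\label{sec:strong}

The Euclidean results on variational strong convexity \cite[Theorems~4.4 and 4.5]{kmp} rely on a formula for the envelope of a quadratic shift. No such formula is available here, but convex models keep track of the moduli directly.

\begin{Theorem}[\bf transfer of moduli]\label{moduli}
In the setting of Theorem~{\rm\ref{char}}, let $k$ be Fr\'echet--Legendre.

{\bf(i)} Suppose that $k$ is strongly convex near $\ow$ with modulus $c$ and that $\ph$ is variationally strongly convex at $\ox$ for $\ov$ with modulus $\sigma$. Then for all small $\lm>0$, the envelope $e^k_\lm\ph$ is locally strongly convex around $\ox+\lm\ow$ with modulus $\sigma c/(c+\sigma\lm)$.

{\bf(ii)} Suppose that $\ph$ is prox-regular at $\ox$ for $\ov$ and that, for all small $\lm>0$, the envelope $e^k_\lm\ph$ is locally strongly convex around $\ox+\lm\ow$ with some modulus $\mu_\lm$. Then $\ph$ is variationally strongly convex at $\ox$ for $\ov$ with modulus $\mu_\lm$ for every small $\lm>0$.
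\end{Theorem}
\begin{proof}
Normalize the data. In (i), $\ph$ has a convex model $\psi$ that is strongly convex with modulus $\sigma$. Fix a small $\lm$. By \eqref{equal}, $e^k_\lm\ph$ lies between $0$ and $k_\lm$ near $0$. Decrease $\rho$ so that $k_\lm$ is strongly convex on $\B_{2\rho}$ with modulus $c/\lm$. Lemmas~\ref{loc}(ii) and \ref{model}(i) show that \eqref{equal} remains valid for the new $\rho$. For $x,x',y,y'\in\B_\rho$, the triangle and Cauchy--Schwarz inequalities give
$$
\sigma\|y-y'\|^2+\frac c\lm\big\|(x-y)-(x'-y')\big\|^2\ge\frac{\sigma c}{c+\sigma\lm}\|x-x'\|^2.
$$
Adding the strong convexity inequalities for $\psi$ and $k_\lm$ and taking the infimum over $y$ and $y'$ proves (i).

In (ii), Lemma~\ref{param} shows that assertion (iii) of Theorem~\ref{char} holds for every small $\lm$. The function $\psi$ in the proof of (iii)$\Longrightarrow$(i) comes from Lemma~\ref{deconv}, and so it can be chosen strongly convex with modulus $\mu_\lm$.
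\end{proof}

\begin{Theorem}[\bf exact class of kernels for variational strong convexity]\label{strongmain}
Let $k$ be a kernel. Assertion {\rm(b)} of Theorem~{\rm\ref{main}}, with ``convex'' replaced by ``strongly convex'' in both places, holds if and only if $k$ is Fr\'echet--Legendre and locally strongly convex around every point of $\dom\partial k$. For $k=\frac12\|\cdot\|^2$ this means that the norm is Fr\'echet differentiable off the origin and $2$-uniformly convex, i.e., $\frac12\|\cdot\|^2$ is strongly convex.
\end{Theorem}
\begin{proof}
Sufficiency follows from Theorem~\ref{moduli}. For necessity, take $\ph=\delta_{\{0\}}$. It is variationally strongly convex at $0$ for every $\ov\in X^*$, and its envelope is $k_\lm$. Hence every $\ov$ has a preimage $\ow$ under $\partial k$ around which $k$ is finite and strongly convex.

After normalization at $(\ow,\ov)$, we have $k\ge\frac c2\|\cdot\|^2$ on some $\B_s$ with $c>0$, and $k\ge\frac{cs}2\|\cdot\|$ outside this ball. Thus $0\le k^*(v)\le\|v\|^2/(2c)$ for small $v$, which proves (L2). By Lemma~\ref{smul} the preimage $\ow$ is unique, so $k$ is locally strongly convex around every point of $\dom\partial k$.

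Suppose that (L1) fails at such a point, normalize there, and take $\ph$ and $\gamma$ from the proof of Proposition~\ref{cx1}. Since $k$ is Lipschitz continuous near $0$, for small $\ve>0$ the function $\psi:=\frac\gamma2\|\cdot\|+\ve k$ is strongly convex and satisfies $\frac\gamma2\|\cdot\|\le\psi\le\ph$ on a neighborhood $U$ of $0$. With $V:=\inte\B_{\gamma/2}$, both sides of \eqref{vc} equal $\{0\}\times V$. So $\ph$ is variationally strongly convex, while none of its envelopes is locally convex around $0$. This contradiction proves (L1).

For $k=\frac12\|\cdot\|^2$, strong convexity near $0$ is equivalent by homogeneity to strong convexity on $X$, and the latter implies (L2) as above.
\end{proof}

\begin{Remark}[\bf sharpness of the modulus]
Let $c>0$ be the best modulus of strong convexity of $\frac12\|\cdot\|^2$, and let $\ph:=\frac{\sigma}{2c}\|\cdot\|^2$. Then $\ph$ is strongly convex with modulus $\sigma$, and $e_\lm\ph=\frac{\sigma}{2(c+\sigma\lm)}\|\cdot\|^2$ has best modulus $\sigma c/(c+\sigma\lm)$ on every ball about $0$. So Theorem~\ref{moduli}(i) cannot be improved. We always have $c\le1$, and $c=1$ forces the parallelogram law. Hence the modulus $\sigma/(1+\sigma\lm)$ of \cite[Theorem~4.4]{kmp} is valid for all functions only in Hilbert spaces.
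\end{Remark}

\section{Conclusions and Future Research}\label{sec:concl}

Among supercoercive convex kernels, the envelope characterization of variational convexity holds exactly when the kernel and its conjugate are Fr\'echet differentiable in the sense of (L1) and (L2). Its strong version requires, in addition, local strong convexity of the kernel. For the Moreau envelope this identifies the Banach spaces in which each of the two theorems is true.

Two questions are not settled here. The first concerns a single fixed pair $(\ow,\ov)$. Theorem~\ref{char} and Proposition~\ref{cx1} give the exact pointwise condition for (i)$\Longrightarrow$(ii). For the converse, Proposition~\ref{cx2} shows that $k^*$ must be Fr\'echet differentiable at $\ov$, while our proof of sufficiency uses its differentiability at other points as well. The second question concerns kernels that are not supercoercive. Their envelopes need not be determined by the local behavior of $\ph$ even for small $\lm$, so a characterization would require a truncation of $\ph$ or a stronger form of prox-boundedness.

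\small
\begin{thebibliography}{99}
\bibitem{ar} {\sc E. Asplund and R. T. Rockafellar}, {\em Gradients of convex functions}, Trans. Amer. Math. Soc., 139 (1969), pp.\ 443--467.

\bibitem{bv} {\sc J. M. Borwein and J. Vanderwerff}, {\em Fr\'echet--Legendre functions and reflexive Banach spaces}, J. Convex Anal., 17 (2010), pp.\ 915--924.

\bibitem{bh} {\sc J. V. Burke and T. Hoheisel}, {\em Epi-convergence properties of smoothing by infimal convolution}, Set-Valued Var. Anal., 25 (2017), pp.\ 1--23.

\bibitem{dgz} {\sc R. Deville, G. Godefroy and V. Zizler}, {\em Smoothness and Renormings in Banach Spaces}, Longman, Harlow, 1993.

\bibitem{gf} {\sc H. Gfrerer}, {\em On second-order variational analysis of variational convexity of prox-regular functions}, arXiv:2408.13795.

\bibitem{kkmp1} {\sc P. D. Khanh, V. V. H. Khoa, B. S. Mordukhovich and V. T. Phat}, {\em Variational convexity of functions in Banach spaces}, arXiv:2212.06945.

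\bibitem{kkmp2} {\sc P. D. Khanh, V. V. H. Khoa, B. S. Mordukhovich and V. T. Phat}, {\em Variational and strong variational convexity in infinite-dimensional variational analysis}, SIAM J. Optim., 34 (2024), arXiv:2309.13779.

\bibitem{kmp} {\sc P. D. Khanh, B. S. Mordukhovich and V. T. Phat}, {\em Variational convexity of functions and variational sufficiency in optimization}, SIAM J. Optim., 33 (2023), arXiv:2208.14399.

\bibitem{ll} {\sc J.-M. Lasry and P.-L. Lions}, {\em A remark on regularization in Hilbert spaces}, Israel J. Math., 55 (1986), pp.\ 257--266.

\bibitem{loc} {\sc E. Laude, P. Ochs and D. Cremers}, {\em Bregman proximal mappings and Bregman--Moreau envelopes under relative prox-regularity}, arXiv:1907.04306.

\bibitem{lwy} {\sc H. Luo, X. Wang and X. Yang}, {\em Level proximal subdifferential, variational convexity, and pointwise quadratic approximation}, preprint, 2024.

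\bibitem{m06} {\sc B. S. Mordukhovich}, {\em Variational Analysis and Generalized Differentiation, I: Basic Theory}, Springer, Berlin, 2006.

\bibitem{pr} {\sc V. T. Phat and R. T. Rockafellar}, {\em Convexity characterizations of functions and sets via variational modulus of convexity}, arXiv:2611.39392.

\bibitem{phelps} {\sc R. R. Phelps}, {\em Convex Functions, Monotone Operators and Differentiability}, 2nd edition, Springer, Berlin, 1993.

\bibitem{r70} {\sc R. T. Rockafellar}, {\em Convex Analysis}, Princeton University Press, Princeton, NJ, 1970.

\bibitem{r19} {\sc R. T. Rockafellar}, {\em Variational convexity and the local monotonicity of subgradient mappings}, Vietnam J. Math., 47 (2019), pp.\ 547--561.

\bibitem{r21} {\sc R. T. Rockafellar}, {\em Characterizing firm nonexpansiveness of prox mappings both locally and globally}, J. Nonlinear Convex Anal., 22 (2021).

\bibitem{r26} {\sc R. T. Rockafellar}, {\em Derivative tests for prox-regularity and the modulus of convexity}, J. Convex Anal., 33 (2026), pp.\ 243--266.

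\bibitem{rw} {\sc R. T. Rockafellar and R. J-B. Wets}, {\em Variational Analysis}, Springer, Berlin, 1998.

\bibitem{wang} {\sc X. Wang}, {\em On Chebyshev functions and Klee functions}, J. Math. Anal. Appl., 368 (2010), pp.\ 293--310.

\bibitem{wt} {\sc Z. Wang and A. Themelis}, {\em Bregman level proximal subdifferentials and new characterizations of Bregman proximal operators}, arXiv:2506.07333.
\end{thebibliography}
\end{document}
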